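\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HX}{\mathcal{H}_\mathcal{X}}
\newcommand{\kX}{k_\mathcal{X}}
\newcommand{\kZ}{k_\mathcal{Z}}
\newcommand{\at}[1]{\lVert#1\rVert_{\mathrm{at}}}
\allowdisplaybreaks

\title{The Regularisation Threshold for Strong Universal Consistency of Kernel Conditional Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regularisation the ridge estimate of a conditional mean embedding (CME) needs in order to be universally consistent. Park and Muandet proved convergence in probability when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. For the same estimate and the same kernels, we prove almost sure convergence whenever $\lambda_n\to0$ and $\liminf n\lambda_n>0$. The convergence is uniform in the regularisation parameter, which may therefore be chosen from the data. For the Gaussian kernel on $\mathbb R^d$, among others, the two conditions are also necessary, even for convergence in probability. As a by-product, we show that projecting the estimate onto a ball gives the minimax rate in the misspecified setting without any embedding assumption, and that the projection cannot be omitted.
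\end{abstract}

\section{Introduction}
A conditional mean embedding (CME) represents the distribution of $X$ given $Z$ by a function of $Z$ with values in a reproducing kernel Hilbert space (RKHS). It was introduced through covariance operators \cite{song}, linked to vector-valued regression in \cite{grunewalder}, and defined as a Bochner conditional expectation by Park and Muandet \cite{park}. All three approaches lead to the same estimate, a kernel ridge regression with a parameter $\lambda>0$.

The main statistical result of \cite{park} is that this estimate converges in probability, for every distribution, if $\lambda_n\to0$ more slowly than $n^{-1/2}$. Later work obtained sharp rates under smoothness assumptions \cite{li22,li24,meunier}. It relies on the concentration of the empirical covariance operator, which for a general distribution requires $n\lambda$ to be at least of order $\log n$. Leave-one-out arguments \cite{zhang,mourtada,bach} reach $\lambda\asymp1/n$, but they control only the expected error. Neither method tells us whether the estimate converges almost surely at this scale. The scale is a natural one, since $\lambda=\sigma^2/n$ corresponds to Gaussian process regression with a fixed noise variance $\sigma^2$.

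Our main contribution is to answer this question and to identify the threshold. Under the assumptions of \cite{park}, the estimate converges almost surely for every distribution as soon as
\begin{equation}\label{Ethreshold}
\lambda_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}n\lambda_n>0.
\end{equation}
We deduce this from a strong law of large numbers that holds uniformly over all $\lambda\ge c/n$. We then show that (\ref{Ethreshold}) is necessary for smooth translation-invariant kernels on $\mathbb R^d$ that vanish at infinity.

The identities used in the proof also yield rates. A projected estimate attains the minimax rate in a misspecified regime where the bounds of \cite{li22,li24,meunier} are polynomially slower, and we show that there the unprojected estimate is indeed suboptimal.

Appendices \ref{SES} and \ref{Smonotone} develop two general tools, and Appendix \ref{Sproofs} contains the proofs of the theorems.

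\section{Preliminaries}
Let $(X,Z),(X_1,Z_1),(X_2,Z_2),\dots$ be i.i.d.\ with distribution $P_{XZ}$ on a product $\mathcal X\times\mathcal Z$ of measurable spaces.

\subsection{Kernels and conditional mean embeddings}
Throughout, $\kX$ and $\kZ$ are measurable positive definite kernels with separable RKHSs $\HX$ and $\mathcal H_\mathcal Z$, and
\[
\sup_x\kX(x,x)\le B_\mathcal X^2,\qquad\sup_z\kZ(z,z)\le B_\mathcal Z^2.
\]
The space $\HX$ may be infinite-dimensional. We write $L^2=L^2(\mathcal Z,P_Z;\HX)$, with norm $\|\cdot\|_2$.

\begin{definition}[{\cite[Definition 3.1 and Theorem 4.1]{park}}]
The CME of $X$ given $Z$ is $\E[\kX(X,\cdot)\mid Z]=F_*(Z)$, where $F_*\in L^2$.
\end{definition}

The loss of $F\in L^2$ is $\cE(F)=\|F-F_*\|_2^2$, and its surrogate loss is $\tilde\cE(F)=\E\|\kX(X,\cdot)-F(Z)\|^2$. Conditional expectation is an orthogonal projection, so $\cE(F)=\tilde\cE(F)-\tilde\cE(F_*)$. Thus $\cE$ is exactly the quantity bounded in \cite[Theorems 4.4 and 4.5]{park}.

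\subsection{The ridge estimate}
Let $\cG$ be the RKHS of functions $\mathcal Z\to\HX$ with kernel $\kZ(z,z')\mathrm{Id}$, and put $h_i=\kX(X_i,\cdot)$. The minimiser over $\cG$ of $\frac1n\sum_{i\le n}\|h_i-F(Z_i)\|^2+\lambda\|F\|_\cG^2$ is
\begin{equation}\label{Eestimate}
\hat F_{n,\lambda}(z)=\mathbf k(z)^T(K+n\lambda I)^{-1}h,
\end{equation}
where $K_{ij}=\kZ(Z_i,Z_j)$, $\mathbf k(z)_i=\kZ(Z_i,z)$ and $h=(h_i)_{i\le n}$.

Let $(\mu_i)$ be the eigenvalues of $\E[\kZ(Z,\cdot)\otimes\kZ(Z,\cdot)]$, so that $\sum_i\mu_i\le B_\mathcal Z^2$. The \emph{approximation error} and the \emph{effective dimension} are
\[
\cA(\lambda)=\inf_{G\in\cG}\big\{\cE(G)+\lambda\|G\|_\cG^2\big\},\qquad\cN(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda}.
\]

\begin{definition}
We call $\kZ$ \emph{universal} if $\cG$ is dense in $L^2$ for every $P_Z$. For a sequence of positive numbers $(\lambda_n)$, the estimate is \emph{universally consistent} if $\cE(\hat F_{n,\lambda_n})\to0$ in probability for every $P_{XZ}$. It is \emph{strongly universally consistent} if the convergence is almost sure.
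\end{definition}

The $\mathcal C_0$-universal kernels assumed in \cite{park} are universal in this sense. Gaussian, Mat\'ern and inverse multiquadric kernels on $\mathbb R^d$ are examples \cite{carmeli,li22}.

\section{Strong universal consistency}
Our first result shows that the random part of the error vanishes along the entire regularisation path. It does not require universality.

\begin{theorem}\label{Tlaw}
For every $P_{XZ}$ and every $c>0$,
\[
\sup_{\lambda\ge c/n}\big\|\hat F_{n,\lambda}-\E\hat F_{n,\lambda}\big\|_2\longrightarrow0\qquad\text{almost surely.}
\]
\end{theorem}

A bound on the bias then gives the main theorem.

\begin{theorem}\label{Tmain}
Suppose that $\kZ$ is universal. Let $c>0$, and let $\bar\lambda_n\to0$ with $\bar\lambda_n\ge c/n$. Then for every $P_{XZ}$,
\[
\sup_{c/n\le\lambda\le\bar\lambda_n}\cE(\hat F_{n,\lambda})\longrightarrow0\qquad\text{almost surely.}
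\]
In particular, (\ref{Ethreshold}) implies strong universal consistency.
\end{theorem}

Because of the supremum, any rule that selects $\lambda\in[c/n,\bar\lambda_n]$ from the data, such as cross-validation, is strongly universally consistent without sample splitting. Taking $\kX$ to be the linear kernel on a bounded interval gives the same conclusion for ordinary kernel ridge regression with bounded responses. This includes the posterior mean under a fixed centred Gaussian process prior with covariance $\kZ$ and a fixed noise variance.

The next theorem shows that neither half of (\ref{Ethreshold}) can be relaxed.

\begin{theorem}\label{Tnecessary}
Let $\mathcal Z=\mathbb R^d$ and $\kZ(z,z')=\psi(z-z')$, where $\psi\not\equiv0$ is twice continuously differentiable and vanishes at infinity. Suppose that $x\mapsto\kX(x,\cdot)$ is not constant. Then universal consistency implies (\ref{Ethreshold}).
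\end{theorem}

\begin{corollary}
Let $\kZ$ be a Gaussian kernel, an inverse multiquadric kernel or a Mat\'ern kernel of order $\nu>1$ on $\mathbb R^d$, and suppose that $x\mapsto\kX(x,\cdot)$ is not constant. Then universal consistency, strong universal consistency and (\ref{Ethreshold}) are equivalent.
\end{corollary}

The proof of Theorem \ref{Tlaw} keeps $\gamma=n\lambda$ fixed as $n$ varies. Instead of seeking a rate for each $n$, it shows that the fluctuations are summable against the weights $1/n$. There are four steps.
\begin{enumerate}
\item Deleting several observations at once bounds the moments of the fluctuation by those of an in-sample statistic $V_n(\gamma)$.
\item For large $\gamma$, the mean of the estimate solves a fixed-point equation built from monotone sequences of operators. This makes a high moment of $V_n(\gamma)$ summable.
\item The function $\log V_n$ is subharmonic in complex $\gamma$, which carries the summability over to small $\gamma$.
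\item A reverse submartingale converts summability into almost sure convergence.
\end{enumerate}

\subsection{Comparison with existing results}
Theorem \ref{Tmain} strengthens \cite[Theorem 4.4]{park} in three respects: the lower limit for $\lambda_n$ drops from $n^{-1/2}$ to $c/n$, the convergence is almost sure, and it is uniform in $\lambda$.

The high-probability analyses of \cite{fischer,li22,li24,meunier} compare the regularised empirical and population covariance operators in every direction. For a general bounded kernel this costs a factor $\log n$, because many regions of mass $1/n$ may contain no observation. Our proof makes no such comparison.

Zhang \cite{zhang} used leave-one-out arguments to bound the expected risk of kernel methods. Mourtada and Rosasco \cite{mourtada} obtained a bound for scalar, well-specified regression that remains effective at $\lambda\asymp1/n$; see \cite[Chapter 7]{bach} for the misspecified case. The sufficiency of (\ref{Ethreshold}) for convergence \emph{in probability} is essentially contained in this line of work, and we do not claim it as new. As \cite{mourtada} points out, such arguments generally give bounds in expectation rather than deviation bounds. To our knowledge, the almost sure convergence under (\ref{Ethreshold}), its uniformity in $\lambda$ and the necessity of (\ref{Ethreshold}) are new even for scalar responses.

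Tam\'as and Cs\'aji \cite{tamas} prove strong consistency for a different CME estimate, based on recursive local averaging, on locally compact Polish spaces under a condition on the measure of small balls. Theorem \ref{Tmain} concerns the standard estimate (\ref{Eestimate}) and needs no metric on $\mathcal Z$.

\section{Rates without an embedding assumption}
Let $\Pi$ be the metric projection of $\HX$ onto its closed ball of radius $B_\mathcal X$, applied pointwise to functions. Computing $\Pi\hat F_{n,\lambda}(z)$ only requires rescaling the weights in (\ref{Eestimate}).

\begin{theorem}\label{Toracle}
For every $P_{XZ}$, $n\ge1$ and $\lambda>0$,
\begin{align}
\E\,\cE(\hat F_{n,\lambda})&\le\Big(1+\frac{B_\mathcal Z^2}{n\lambda}\Big)^2\Big(\cA(\lambda)+\frac{B_\mathcal X^2\cN(\lambda)}n\Big),\label{Eplain}\\
\E\,\cE(\Pi\hat F_{n,\lambda})&\le\cA(\lambda)+\frac{8B_\mathcal X^2\cN(\lambda)}n.\label{Eprojected}
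\end{align}
\end{theorem}

Inequality (\ref{Eplain}) is a vector-valued form of the bounds in \cite{mourtada,bach}, and it supplies the bias bound for Theorem \ref{Tmain}. Inequality (\ref{Eprojected}) adapts the leverage argument for truncated least squares of \cite{forster,mvz}. Clipping was used for scalar kernel ridge regression in \cite{shs}.

Suppose that, for some $\beta,p\in(0,1]$ and $D>0$,
\begin{equation}\label{Eclass}
\cA(t)\le Dt^\beta\quad\text{and}\quad\cN(t)\le Dt^{-p}\qquad\text{for all }t>0.
\end{equation}
These inequalities follow from the source and eigenvalue conditions of \cite{li22} with the same exponents. With $\lambda_n=n^{-1/(\beta+p)}$, inequality (\ref{Eprojected}) gives
\[
\E\,\cE(\Pi\hat F_{n,\lambda_n})=\mathcal O\big(n^{-\beta/(\beta+p)}\big).
\]
The results of \cite{li22,li24,meunier} give this rate when $\beta+p>\alpha$, where $\alpha$ is such that the $\alpha$-power space of $\mathcal H_\mathcal Z$ embeds into $L^\infty(P_Z)$. Otherwise they give $n^{-\beta/\alpha}$ up to logarithms, and boundedness of the kernel guarantees only $\alpha=1$. The gap for $\beta+p<1$ is due to the estimate itself, as the next theorem shows.

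\begin{theorem}\label{Tlower}
Let $\kZ$ be the linear kernel on the closed unit ball of $\ell^2$, let $B_\mathcal X=1$, and suppose that $x\mapsto\kX(x,\cdot)$ is not constant. Let $\beta+p<1$, and let $\mathcal P$ be the set of distributions $P_{XZ}$ satisfying (\ref{Eclass}) with $D=6$. There is $c>0$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] every estimate $\hat F$ satisfies $\sup_\mathcal P\E\,\cE(\hat F)\ge cn^{-\beta/(\beta+p)}$;
\item[(ii)] every estimate of the form $\hat F=\sum_{i\le n}\kZ(Z_i,\cdot)f_i$, with arbitrary data-dependent $f_i\in\HX$, satisfies $\sup_\mathcal P\E\,\cE(\hat F)\ge cn^{-\beta}$.
\end{enumerate}
\end{theorem}

Part (ii) covers ridge regression with any choice of $\lambda$, as well as the spectral algorithms of \cite{meunier}. It is sharp, by (\ref{Eplain}) with $\lambda=1/n$. A related separation between linear and non-linear predictors in finite dimensions appears in \cite{vz}.

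\section{Conclusion}
For bounded universal kernels, the ridge estimate of the CME is strongly universally consistent as soon as $\lambda_n\to0$ and $n\lambda_n$ stays bounded away from zero. For standard smooth kernels on $\mathbb R^d$, no other sequence is universally consistent, even in probability. We have not determined whether rougher kernels, such as the Laplacian, tolerate less regularisation.

\appendix
\section{A Moment Form of the Efron--Stein Inequality}\label{SES}
We need a simple Hilbert-valued variant of the moment inequalities of \cite{bblm}.

\begin{lemma}\label{LES}
Let $\xi,\xi_1,\dots,\xi_n$ be bounded functions of $n$ independent random variables, with values in a separable Hilbert space, where $\xi_i$ does not depend on the $i$th variable. Put $D=\sum_i\|\xi-\xi_i\|^2$. Then for $N\in\{1,2,4,8,\dots\}$,
\[
\E\|\xi-\E\xi\|^{2N}\le C_N\E D^N.
\]
\end{lemma}
\begin{proof}
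Subtracting $\E\xi$ from all the functions, we may assume $\E\xi=0$. The case $N=1$ is the Efron--Stein inequality, summed over coordinates. For $N\ge2$, apply that case to the scalars $\|\xi\|^N$ and $\|\xi_i\|^N$:
\[
\E\|\xi\|^{2N}\le(\E\|\xi\|^N)^2+N^2\E\big[(\|\xi\|+\sqrt D)^{2N-2}D\big].
\]
By induction and Jensen's inequality, the first term is at most $C_{N/2}^2\E D^N$. By Young's inequality, the second is at most $\frac12\E\|\xi\|^{2N}+C'_N\E D^N$. Rearranging completes the proof.
\end{proof}

\section{Monotone Sequences of Operators}\label{Smonotone}
For a sequence $x=(x_n)$ in a Hilbert space that takes finitely many values, put $|x|=(\sum_v\|v\|^4)^{1/4}$, where $v$ runs over the \emph{distinct} values. For a general sequence, put
\[
\at x=\inf\Big\{\sum_{i}|x^i|:\ x_n=\sum_ix_n^i\text{ for all }n,\text{ and each }x^i\text{ takes finitely many values}\Big\},
\]
where countable sums are allowed. Then $\sup_n\|x_n\|\le\at x$, and $\at\cdot$ is homogeneous and countably subadditive. This is a variant of the atomic space $U^4$ of Koch and Tataru, and the chaining in (a) below follows their embedding of $V^2$ into $U^4$ \cite{koch}.

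\begin{lemma}\label{Lmonotone}
Let $A_n$ and $T_n$ be self-adjoint operators between $0$ and $I$.
\begin{enumerate}
\item[(a)] If $(A_n)$ is increasing or decreasing, then $\at{(A_nx_n)}\le6\at x$.
\item[(b)] If $\sum_nT_n/n\preceq I$, then $\sum_n\frac1n\langle x_n,T_nx_n\rangle^2\le\at x^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The left side of (a) and the fourth root of the left side of (b) are countably subadditive in $x$. It therefore suffices to treat sequences with finitely many values, with $|x|$ on the right.

(a) Fix a value $v\ne0$, and put $t_n=\langle v,A_nv\rangle/\|v\|^2\in[0,1]$. One of $\pm(A_n-A_m)$ lies between $0$ and $I$, so
\[
\|(A_n-A_m)v\|^2\le|t_n-t_m|\,\|v\|^2.
\]
Take nested partitions of $[0,1]$ into $4^s$ intervals of equal length, $s\ge0$. Let $\pi_s(n)$ be the least $m$ such that $t_m$ and $t_n$ lie in the same interval of level $s$. Then
\[
A_nv=A_{\pi_0(n)}v+\sum_{s\ge1}\big(A_{\pi_s(n)}-A_{\pi_{s-1}(n)}\big)v.
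\]
The first term does not depend on $n$. The term of level $s$ takes at most $4^s$ values, each of norm at most $2^{1-s}\|v\|$. Using this expansion with $v=x_n$ at each index $n$, we obtain
\[
\at{(A_nx_n)}\le\Big(1+\sum_{s\ge1}4^{s/4}2^{1-s}\Big)|x|\le6|x|.
\]

(b) The sum is at most $\sum_v\|v\|^2\sum_n\frac1n\langle v,T_nv\rangle\le\sum_v\|v\|^4$.
\end{proof}

\section{Proofs}\label{Sproofs}
After rescaling $\kX$, $\kZ$ and $\lambda$, we may assume $B_\mathcal X=B_\mathcal Z=1$. We parametrise the estimate on the first $m$ observations by $\gamma=m\lambda$, and write
\[
F_m=F_{m,\gamma}=\mathbf k(\cdot)^T(K+\gamma I)^{-1}h,\qquad F_0=0.
\]
We allow complex $\gamma$ with $\operatorname{Re}\gamma>0$, and complexify the Hilbert spaces accordingly. Scalar matrices act on $\HX^m$ in the usual way, with the same operator norm. Define
\begin{gather*}
Q=\gamma(K+\gamma I)^{-1},\qquad r=Qh,\qquad\rho_l=\|r_l\|^2,\\
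W_{jl}=|Q_{jl}|^2\mathbf 1_{j\ne l},\qquad q_l=\sum_jW_{jl},\qquad V_m=V_m(\gamma)=\frac1m\sum_lq_l\rho_l.
\end{gather*}
The matrices $Q$ and $W$ are symmetric, and $r_l=h_l-F_m(Z_l)$.

For $J\subseteq\{1,\dots,m\}$, let $F^J$ be the estimate with the same $\gamma$ after the observations in $J$ have been deleted. For $j\in J$ put $a_j^J=h_j-F^J(Z_j)$. We abbreviate $a_j=a_j^{\{j\}}$ and $a_j^{ij}=a_j^{\{i,j\}}$.

In the next three lemmas, $\operatorname{Re}\gamma\ge c_0>0$. The constants $C$ depend only on $c_0$ and, where it appears, on the integer $N$.

\begin{lemma}\label{Ldelete}
\begin{enumerate}
\item[(a)] We have $\|Q\|\le1$ and $\sum_l\rho_l\le m$. Moreover, $q_l$ and $V_m$ are at most $\min(1,1/|\gamma|)$.
\item[(b)] The principal submatrix $Q_{JJ}$ has an inverse $R$, with $\|R\|\le1+|J|/|\gamma|$ and $a^J=Rr_J$.
\item[(c)] Let $|J|\le N+1$ and $\bar W=\sum_{s=1}^NW^s$. Then $|R_{jj}|\ge1/C$ and $|R_{jl}|^2\le C\bar W_{jl}$ for distinct $j,l\in J$.
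\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\sigma\ge0$ we have $|\sigma+\gamma|^2\ge\sigma^2+|\gamma|^2$. This gives $\|Q\|\le1$, and hence $\sum_l\rho_l\le m$ and $q_l\le1$. It also gives $\sigma^2/|\sigma+\gamma|^2\le\sigma/|\gamma|$, so that $q_l\le\|(I-Q)e_l\|^2\le K_{ll}/|\gamma|$. The bound on $V_m$ follows.

(b) Write $\phi_i=\kZ(Z_i,\cdot)$. Eliminating $r_{J^c}$ from the system $(I+K/\gamma)r=h$ gives $Rr_J=a^J$, where $R$ is the Schur complement
\[
R=I+\gamma^{-1}\big(K_{JJ}-K_{JJ^c}(K_{J^cJ^c}+\gamma I)^{-1}K_{J^cJ}\big).
\]
By block inversion, $R=(Q_{JJ})^{-1}$. By the Woodbury identity, the entries of $R-I$ are $\langle(\gamma+\sum_{i\notin J}\phi_i\otimes\phi_i)^{-1}\phi_l,\phi_j\rangle$. Each has modulus at most $1/|\gamma|$.

(c) By (a) and (b), all principal minors of $Q$ of order at most $N+1$ have modulus in $[1/C,1]$. Since $R_{jj}$ is a ratio of two such minors, the first claim follows.

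By Cramer's rule, $R_{jl}\det Q_{JJ}$ is a signed sum of the products $\prod_{i\in J\setminus\{l\}}Q_{i\pi(i)}$ over permutations $\pi$ of $J$ with $\pi(l)=j$. Each product contains the entries along the path $j,\pi(j),\dots,l$, which has distinct vertices and some length $s\in\{1,\dots,N\}$. The remaining factors have modulus at most $1$. The squared modulus of the product is therefore at most $(W^s)_{jl}$.
\end{proof}

The cases $|J|=1$ and $|J|=2$ of (b) give, for $i\ne l$,
\begin{equation}\label{Epair}
a_l=\frac{r_l}{Q_{ll}},\qquad\frac1{|Q_{ll}|}\le1+\frac1{|\gamma|},\qquad a_l-a_l^{il}=\frac{Q_{li}}{Q_{ll}}a_i^{il},\qquad\|a_i^{il}\|^2\le C(\rho_i+\rho_l).
\end{equation}
We will also use Schur's test: a symmetric matrix with non-negative entries and row sums at most $t$ has norm at most $t$ on every $\ell^s$, $s\ge1$.

\begin{lemma}\label{Ltransfer}
If $N$ is a power of two, then $\E\|F_n-\E F_n\|_2^{2N}\le C\,\E V_{n+N}^N$.
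\end{lemma}
\begin{proof}
Let $F_n^{(i)}$ be the estimate on the first $n$ observations with the $i$th deleted, and put $D=\sum_{i\le n}\|F_n-F_n^{(i)}\|_2^2$. By Lemma \ref{LES}, it suffices to bound $\E D^N$.

Take $m=n+N$ and $J=\{n+1,\dots,m\}$. The $Z_j$, $j\in J$, are independent test points, so
\[
\E D^N=\E\prod_{j\in J}\sum_{i\notin J}\big\|a_j^{J\cup\{i\}}-a_j^J\big\|^2.
\]
Fix $i\notin J$, and put $J'=J\cup\{i\}$ and $R=(Q_{J'J'})^{-1}$. Then $(Q_{JJ})^{-1}=R_{JJ}-R_{Ji}R_{iJ}/R_{ii}$, so Lemma \ref{Ldelete}(b) gives
\[
a_j^{J'}-a_j^J=\frac{R_{ji}}{R_{ii}}a_i^{J'}.
\]
By Lemma \ref{Ldelete}(b) and (c), $\|a_i^{J'}\|^2\le Cb_i$, where $b=(I+\bar W)\rho$. Hence the $j$th factor in the product is at most $C(\bar Wb)_j$.

The vector $\bar Wb$ is defined without reference to $J$, and its coordinates are exchangeable and non-negative. Averaging over all ordered $N$-tuples of distinct indices gives
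\[
\E D^N\le\frac{C\,\E(\mathbf 1^T\bar Wb)^N}{m(m-1)\cdots(n+1)}\le C\,\E\Big(\frac{\mathbf 1^T\bar Wb}m\Big)^N.
\]
The column sums of $W$ are at most $1$, so $\mathbf 1^TW^s\rho\le\mathbf 1^TW\rho=mV_m$ for all $s\ge1$. Therefore $\mathbf 1^T\bar Wb\le(N+N^2)mV_m$.
\end{proof}

\begin{lemma}\label{Ldrift}
Let $\Delta_n=\sum_{i\le n}(F_n^{(i)}-F_n)$. Then $\E\|\Delta_n\|_2^2\le C$. Consequently, $\|\E F_n-\E F_{n-1}\|_2\le C/n$.
\end{lemma}
\begin{proof}
Take $m=n+1$. By exchangeability, $\E\|\Delta_n\|_2^2=\frac1m\E\sum_j\|y_j\|^2$, where $y_j=\sum_{i\ne j}(a_j-a_j^{ij})$. Two applications of (\ref{Epair}) give
\[
Q_{jj}y_j=\sum_{i\ne j}Q_{ji}a_i^{ij}=\sum_{i\ne j}Q_{ji}a_i-\sum_{i\ne j}\frac{Q_{ji}^2}{Q_{ii}}a_j^{ij}.
\]
The first sum on the right is the off-diagonal part of $Q$, whose norm is at most $2$, applied to the vector $(a_i)$. The second sum has norm at most $C\sum_iW_{ji}(\|r_i\|+\|r_j\|)$, and $\|W\|\le1$. Hence $\sum_j\|y_j\|^2\le C\sum_l\rho_l\le Cm$. The last claim follows from $\E\Delta_n=n(\E F_{n-1}-\E F_n)$.
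\end{proof}

The following lemma is the core of the argument.

\begin{lemma}\label{Llarge}
There are absolute constants $\gamma_0$ and $C$ such that, for every real $\gamma\ge\gamma_0$,
\[
\sum_{m\ge1}\frac1m\big(\E V_m(\gamma)^{16}\big)^{1/2}\le C.
\]
\end{lemma}
\begin{proof}
We use the preceding lemmas with $c_0=1$, so all constants $C$ are absolute and do not depend on $\gamma_0$. We start with $\gamma_0=72$ and enlarge it finitely many times. Since $\gamma$ is real, $0\preceq Q\preceq I$ and $0\le1-Q_{ll}\le1/\gamma$. As $V_1=0$, we take $m\ge2$. Put
\[
G_m=\E F_m\in\cG,\qquad\zeta=h_1-G_{m-1}(Z_1),\qquad v_m=\E V_m,\qquad g_m=\frac{1+\|G_{m-1}\|_\cG^2}m.
\]
Comparing the ridge objective at $F_m$ and at $0$ gives $\gamma\|F_m\|_\cG^2\le m$. Thus $g_m\le1$, and also $v_m\le1$. It therefore suffices to prove
\begin{equation}\label{Egoals}
\E V_m^{16}\le C(v_m^{16}+g_m^7)\qquad\text{and}\qquad\sum_{m\ge2}\frac{v_m^2+g_m^2}m\le C.
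\end{equation}

\emph{Step 1: moments of a single residual.} Conditionally on the first observation, $a_1$ has mean $\zeta$, and $a_1^{i1}$ does not depend on the $i$th observation. By (\ref{Epair}),
\[
\sum_{i\ne l}\|a_l-a_l^{il}\|^2\le C\big((W\rho)_l+q_l\rho_l\big).
\]
Summed over $l$, the right side is at most $CmV_m$. By Schur's test, the sum of its eighth powers is at most $C\gamma^{-8}\sum_l\rho_l^8$. Lemma \ref{LES}, applied conditionally, and exchangeability now give
\begin{equation}\label{Eresidual}
\E\|a_1-\zeta\|^2\le Cv_m,\qquad\E\|a_1-\zeta\|^{16}\le C\gamma^{-8}\E\rho_1^8.
\end{equation}
Since $\rho_1\le\|a_1\|^2$ and $q_1\le1/\gamma$, it follows that
\[
v_m=\E q_1\rho_1\le2\E q_1\|\zeta\|^2+\frac C\gamma v_m,\qquad\E\rho_1^8\le C\E\|\zeta\|^{16}+\frac C{\gamma^8}\E\rho_1^8.
\]
For $\gamma_0$ large, the last term of each inequality can be absorbed on the left. Moreover, $\|\zeta\|^2\le2mg_m$ and $\E\|\zeta\|^2\le\E\|a_1\|^2\le4$. Hence
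\begin{equation}\label{Eabsorbed}
v_m\le4\E q_1\|\zeta\|^2,\qquad\E\Big(\frac{\max_l\rho_l}m\Big)^8\le m^{-7}\E\rho_1^8\le Cg_m^7.
\end{equation}

\emph{Step 2: concentration of $V_m$.} Put $U=\sum_lq_l\rho_l$. Let a superscript $(i)$ denote deletion of the $i$th observation, with vectors and matrices padded by zeros. Block inversion gives
\begin{equation}\label{Edowndate}
Q^{(i)}=Q-ww^T,\qquad w=\frac{Qe_i}{\sqrt{Q_{ii}}},\qquad r_l^{(i)}=r_l-Q_{li}a_i.
\end{equation}
Here $\|w\|\le1$, because $Q^2\preceq Q$. From $q_l=(Q^2)_{ll}-Q_{ll}^2$ we get
\[
q_l^{(i)}-q_l=-2(Qw)_lw_l+\|w\|^2w_l^2+2Q_{ll}w_l^2-w_l^4.
\]
Thus $|q_l^{(i)}-q_l|\le C\Lambda_{il}$, where $\Lambda_{il}=((Q^2)_{il})^2+(Q_{il})^2$. The matrix $\Lambda$ is symmetric, with row sums at most $2$. Writing $y=Q\operatorname{diag}(q)r$, we have
\[
U-U^{(i)}=\sum_l\big(q_l-q_l^{(i)}\big)\rho_l^{(i)}+2\langle y_i,a_i\rangle-\|a_i\|^2\sum_lq_lQ_{li}^2.
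\]
Since $\|a_i\|^2\le4\rho_i$ and $\rho_l^{(i)}\le2\rho_l+8\rho_i$, this gives
\[
|U-U^{(i)}|\le C\big((\Lambda\rho)_i+\rho_i+\sqrt{\rho_i}\,\|y_i\|\big).
\]
Now $\|\Lambda\|\le2$, $\sum_i\rho_i\le m$ and $\sum_i\|y_i\|^2\le m$. Therefore $\sum_i(U-U^{(i)})^2\le Cm\max_l\rho_l$. By Lemma \ref{LES} and (\ref{Eabsorbed}), $\E|V_m-v_m|^{16}\le Cg_m^7$. This proves the first half of (\ref{Egoals}).

\emph{Step 3: an equation for the mean.} For the sample of size $m\ge1$, fix $Z_1=z$ and integrate over the other observations to define
\[
u_m(z)=\E[1-Q_{11}\mid Z_1=z],\qquad t_m(z)=\E[q_1\mid Z_1=z].
\]
Both functions take values in $[0,1/\gamma]$, and we also regard them as multiplication operators on $L^2$. By (\ref{Edowndate}), $Q_{11}-Q_{11}^{(i)}\ge W_{1i}$ for $i\ne1$. Summing over $i$ gives $t_m\le(m-1)(u_{m-1}-u_m)$. Consequently,
\begin{equation}\label{Etelescope}
(u_m)\text{ is decreasing}\qquad\text{and}\qquad\sum_{m\ge2}\frac{t_m}m\le1.
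\end{equation}

Let $S:\cG\to L^2$ be the inclusion, so that $S^*f=\E[\kZ(Z,\cdot)f(Z)]$. Put
\[
L=SS^*,\qquad M_m=L(L+\gamma/m)^{-1},\qquad x_m=F_*-SG_{m-1},\qquad\delta_m=S(G_m-G_{m-1}).
\]
The sequence $(M_m)$ is increasing and lies between $0$ and $I$. By Lemma \ref{Ldrift}, $\|\delta_m\|_2\le C/m$.

Let $\bar r_m(z)=\E[r_1\mid Z_1=z]$. We have $r_1=a_1-(1-Q_{11})\zeta-(1-Q_{11})(a_1-\zeta)$, and $Q$ is independent of $h_1$ given $Z_1$. Therefore
\[
\bar r_m=x_m-u_mx_m-c_m,\qquad c_m(z)=\E[(1-Q_{11})(a_1-\zeta)\mid Z_1=z].
\]
By (\ref{Eresidual}), $\|c_m\|_2\le C\sqrt{v_m}/\gamma$.

Taking expectations in $\gamma F_m=\sum_i\kZ(Z_i,\cdot)r_i$ gives $(\gamma/m)G_m=S^*\bar r_m$. With $f_m=SG_m+\bar r_m$, this yields
\begin{equation}\label{Emean}
G_m=(S^*S+\gamma/m)^{-1}S^*f_m,\qquad x_m=F_*-M_mf_m+\delta_m.
\end{equation}
Substituting the second identity into $f_m=F_*+\delta_m-u_mx_m-c_m$, we obtain
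\[
f_m=(1-u_m)F_*+u_mM_mf_m+(1-u_m)\delta_m-c_m.
\]
We compare $f_m$ and $x_m$ with the solutions obtained by dropping $\delta_m$ and $c_m$, namely
\[
f'_m=\sum_{s\ge0}(u_mM_m)^s(1-u_m)F_*,\qquad x'_m=F_*-M_mf'_m.
\]
Since $\|u_mM_m\|\le1/2$,
\begin{equation}\label{Eperturb}
\|f_m-f'_m\|_2^2+\|x_m-x'_m\|_2^2\le C\big(m^{-2}+v_m/\gamma^2\big).
\end{equation}
The constant sequence $F_*$ has atomic norm at most $1$. Applying Lemma \ref{Lmonotone}(a) to the monotone sequences $(1-u_m)$, $(M_m)$ and $(\gamma u_m)$ gives
\begin{equation}\label{Eatomic}
\at{f'}\le6\sum_{s\ge0}(36/\gamma)^s\le12,\qquad\at{x'}\le73.
\end{equation}

\emph{Step 4: summation.} Given $Z_1$, the variable $\zeta$ is independent of $q_1$, has mean $x_m(Z_1)$ and has variance at most $1$. By (\ref{Eabsorbed}) and (\ref{Eperturb}),
\[
v_m\le4\E t_m(Z)+4\langle x_m,t_mx_m\rangle\le4\E t_m(Z)+8\langle x'_m,t_mx'_m\rangle+C\big(m^{-2}+v_m/\gamma^2\big).
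\]
For $\gamma_0$ large, we absorb the term in $v_m$ on the left. We then square, divide by $m$ and sum. By (\ref{Etelescope}), (\ref{Eatomic}) and Lemma \ref{Lmonotone}(b), we get $\sum_mv_m^2/m\le C$.

Finally, let $T_m=(\gamma/m)L(L+\gamma/m)^{-2}$. Then $0\preceq T_m\preceq I$. Also $\sum_mT_m/m\preceq I$, because $\sum_{m\ge1}t/(1+mt)^2\le1$ for all $t\ge0$. By (\ref{Emean}), $(\gamma/m)\|G_m\|_\cG^2=\langle f_m,T_mf_m\rangle$. Together with (\ref{Eperturb}), this gives
\[
g_{m+1}\le\frac1m+\langle f_m,T_mf_m\rangle\le2\langle f'_m,T_mf'_m\rangle+C\Big(\frac1m+v_m\Big).
\]
Another application of Lemma \ref{Lmonotone}(b) gives $\sum_mg_m^2/m\le C$. This completes the proof of (\ref{Egoals}).
\end{proof}

We now pass from large $\gamma$ to all $\gamma$. For $\tau>0$, let $\mathcal C_\tau$ be the circle $\{\gamma\in\mathbb C:|\gamma-3\tau/2|=\tau\}$. On it, $\operatorname{Re}\gamma\ge\tau/2$.

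\begin{lemma}\label{Lcontinuation}
For every $c>0$ there are a power of two $N$ and a constant $C$ such that, for all $\tau\ge c$ and $\gamma\in\mathcal C_\tau$,
\[
\sum_{m\ge1}\frac1m\big(\E V_m(\gamma)^N\big)^{1/2}\le\frac C\tau.
\]
\end{lemma}
\begin{proof}
For a fixed sample, $V_m(\gamma)$ is the squared norm of the Hilbert-valued function $(m^{-1/2}Q_{jl}r_l)_{j\ne l}$, which is holomorphic on $\{\operatorname{Re}\gamma>0\}$. Hence $\log V_m$ is subharmonic there, or identically $-\infty$. By Lemma \ref{Ldelete}(a), it is non-positive.

We argue as in the two-constants theorem \cite[Section 4.3]{ransford}. Put $A=\max(3,\gamma_0/c)$ and $I_\tau=[A\tau,2A\tau]\subseteq[\gamma_0,\infty)$. Let $\Omega_\tau$ be the open disc with diameter $[\tau/4,3A\tau]$, with the slit $I_\tau$ removed. This domain contains $\mathcal C_\tau$, and its closure lies in the open right half-plane. Let $\omega_\gamma$ be its harmonic measure seen from $\gamma$.

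The function $\gamma\mapsto\omega_\gamma(I_\tau)$ is positive and continuous on $\Omega_\tau$, so it has a minimum $\theta>0$ on $\mathcal C_\tau$. By scaling, $\theta$ depends only on $A$. Let $\bar\omega_\gamma$ be the restriction of $\omega_\gamma$ to $I_\tau$, normalised to have mass one. Subharmonicity and non-positivity give
\[
\log V_m(\gamma)\le\int\log V_m\,d\omega_\gamma\le\theta\int\log V_m\,d\bar\omega_\gamma.
\]
By Jensen's inequality, $V_m(\gamma)^{8/\theta}\le\int V_m^8\,d\bar\omega_\gamma$.

Choose a power of two $N\ge2+16/\theta$. Since $V_m(\gamma)\le\min(1,2/\tau)$ and $\bar\omega_\gamma$ is not random, Minkowski's inequality gives
\[
\big(\E V_m(\gamma)^N\big)^{1/2}\le\frac2\tau\int_{I_\tau}\big(\E V_m(\gamma')^{16}\big)^{1/2}\,d\bar\omega_\gamma(\gamma').
\]
Divide by $m$, sum, and apply Lemma \ref{Llarge}.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{Tlaw}.} For every $c>0$, $\sup_{\gamma\ge c}\|F_{n,\gamma}-\E F_{n,\gamma}\|_2\to0$ almost surely.
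\begin{proof}
Put $\Xi_{n,\gamma}=F_{n,\gamma}-\E F_{n,\gamma}$. Let $\nu$ be the sum of the uniform probability measures on the circles $\mathcal C_{2^lc}$, $l\ge0$. Take $N$ from Lemma \ref{Lcontinuation}, and define
\[
\epsilon_n=\int\big(\E\|\Xi_{n,\gamma}\|_2^{2N}\big)^{1/2}\,d\nu(\gamma).
\]
By Lemma \ref{Ltransfer} with $c_0=c/2$ and Lemma \ref{Lcontinuation}, $\sum_n\epsilon_n/n<\infty$. In particular, $\liminf_n\epsilon_n=0$.

We adapt the reverse-martingale proof of the strong law of large numbers. Let $\mathcal S_n$ be the $\sigma$-algebra of events, determined by the infinite sample, that are invariant under permutations of the first $n$ observations. These $\sigma$-algebras decrease with $n$. Put $\bar\Delta_{n,\gamma}=\Delta_n-\E\Delta_n$, computed with parameter $\gamma$. Both $\Xi_{n,\gamma}$ and $\bar\Delta_{n,\gamma}$ are $\mathcal S_n$-measurable. Since $\E[F_{n-1}\mid\mathcal S_n]=\frac1n\sum_iF_n^{(i)}$,
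\[
\E[\Xi_{n-1,\gamma}\mid\mathcal S_n]=\Xi_{n,\gamma}+\bar\Delta_{n,\gamma}/n.
\]

Fix $\eta>0$, and let $\chi(x)=(\|x\|_2-\eta)_+$. Define
\[
\Psi_n=\int\chi(\Xi_{n,\gamma})\,d\nu(\gamma),\qquad d_n=\frac1n\int\mathbf 1\{\|\Xi_{n,\gamma}\|_2>\eta\}\,\|\bar\Delta_{n,\gamma}\|_2\,d\nu(\gamma).
\]
The function $\chi$ is convex and satisfies $\chi(x+y)\ge\chi(x)-\mathbf 1\{\|x\|_2>\eta\}\|y\|_2$. The conditional Jensen inequality therefore gives
\[
\E[\Psi_{n-1}\mid\mathcal S_n]+d_n\ge\Psi_n.
\]
Since $\chi(x)\le\eta^{1-N}\|x\|_2^N$, we have $\E\Psi_n\le\eta^{1-N}\epsilon_n$. By the Cauchy--Schwarz inequality, Markov's inequality and Lemma \ref{Ldrift}, $\E d_n\le C\eta^{-N}\epsilon_n/n$.

For $n_1<n_2$, the process $\Psi_n+\sum_{s=n+1}^{n_2}d_s$ is thus a non-negative submartingale as $n$ runs down from $n_2$ to $n_1$. Applying Doob's maximal inequality and letting $n_2\to\infty$, we get
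\[
P\Big(\sup_{n\ge n_1}\Psi_n>\eta\Big)\le\eta^{-N}\epsilon_{n_1}+C\eta^{-N-1}\sum_{s>n_1}\frac{\epsilon_s}s.
\]
Let $n_1\to\infty$ along a subsequence on which $\epsilon_{n_1}\to0$. This shows that $\limsup_n\Psi_n\le\eta$ almost surely.

It remains to return to real $\gamma$. Every $\gamma\ge c$ lies in $[\tau,2\tau]$ for some $\tau=2^lc$, and hence within $\tau/2$ of the centre of $\mathcal C_\tau$. For fixed $n$, the map $\gamma\mapsto F_{n,\gamma}\in L^2$ is holomorphic and locally bounded, uniformly over samples. So $\gamma\mapsto\Xi_{n,\gamma}$ is holomorphic too. By Poisson's formula, $\Xi_{n,\gamma}$ is an average of its values on $\mathcal C_\tau$, with density at most $3$ with respect to the uniform probability measure. Convexity gives $\chi(\Xi_{n,\gamma})\le3\Psi_n$. Hence
\[
\limsup_{n\to\infty}\sup_{\gamma\ge c}\|\Xi_{n,\gamma}\|_2\le4\eta\qquad\text{almost surely.}
\]
Letting $\eta\to0$ along a sequence completes the proof.
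\end{proof}

\medskip\noindent\textbf{Theorem \ref{Tmain}.} If $\kZ$ is universal and $\bar\lambda_n\to0$, then $\sup_{c/n\le\lambda\le\bar\lambda_n}\cE(\hat F_{n,\lambda})\to0$ almost surely.
\begin{proof}
We use (\ref{Eplain}), which is proved independently below. By Jensen's inequality and the monotonicity of $\cA$ and $\cN$, every $\lambda\in[c/n,\bar\lambda_n]$ satisfies
\[
\|\E\hat F_{n,\lambda}-F_*\|_2^2\le\Big(1+\frac1c\Big)^2\Big(\cA(\bar\lambda_n)+\sum_i\frac{\mu_i}{n\mu_i+c}\Big).
\]
Since $\cG$ is dense in $L^2$, we have $\cA(\bar\lambda_n)\to0$. Since $\sum_i\mu_i\le1$, the sum tends to $0$ by dominated convergence. Theorem \ref{Tlaw} and the triangle inequality finish the proof.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{Tnecessary}.} For the translation-invariant kernels in the statement, universal consistency implies (\ref{Ethreshold}).
\begin{proof}
Choose $x_0,x_1\in\mathcal X$ whose features $y_i=\kX(x_i,\cdot)$ satisfy $y_0\ne y_1$ and $y_0\ne0$. If $P_{XZ}$ is the point mass at $(x_0,0)$, then $\hat F_{n,\lambda_n}(0)=\psi(0)y_0/(\psi(0)+\lambda_n)$. So consistency forces $\lambda_n\to0$.

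Now suppose that $\gamma_j=n_j\lambda_{n_j}\to0$ along a subsequence. Since $\psi$ is not constant, there are a point $u$ and a unit vector $e$ with $\partial_e\psi(u)\ne0$. Since $\psi$ is $C^2$ and maximal at $0$, we have $u\ne0$ and $0\le\psi(0)-\psi(se)=\mathcal O(s^2)$. Put $s_j=\sqrt{\gamma_j}$ and $N_j=\lceil n_js_j\rceil$. After thinning the subsequence, we may assume that $s_j<|u|$ and $\sum_j3N_j/n_j\le1/2$.

A \emph{cluster of stage $j$} is a triple $\{b,\,b+s_je,\,b+u\}$. Give each of its points mass $1/n_j$, with $X=x_1$ at $b+s_je$ and $X=x_0$ at the other two. Our distribution has $N_j$ clusters of stage $j$ for each $j$, and puts the remaining mass on $(x_0,0)$. We place the clusters one after another, so that each cluster of stage $j$ is at distance at least $D_j$ from the rest of the support. The numbers $D_j>0$ are chosen below.

Call a cluster of stage $j$ \emph{good} if, among $Z_1,\dots,Z_{n_j}$, exactly one equals $b$, exactly one equals $b+s_je$, and none equals $b+u$. The probability of this event is $(1-1/n_j)(1-3/n_j)^{n_j-2}$, which is bounded below by some $p_0>0$. The proportion of good clusters lies in $[0,1]$ and has mean at least $p_0$. So it is at least $p_0/2$ with probability at least $p_0/2$.

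Consider a good cluster, and replace by zero all kernel values between its points and the observations outside it. The prediction at $b+u$ then becomes
\[
\frac{\psi(u)+\psi(u-s_je)}{\psi(0)+\psi(s_je)+\gamma_j}\cdot\frac{y_0+y_1}2+\frac{\psi(u)-\psi(u-s_je)}{\psi(0)-\psi(s_je)+\gamma_j}\cdot\frac{y_0-y_1}2.
\]
As $j\to\infty$, the first term stays bounded, while the second has norm at least $c_1/s_j$ for some $c_1>0$.

The original and modified Gram matrices are both positive semi-definite, so their regularised inverses have norm at most $1/\gamma_j$. The entries we changed are at most $\sup_{|z|\ge D_j}|\psi(z)|$ in modulus. By the resolvent identity, we can therefore choose $D_j$, depending only on $\psi$, $n_j$ and $\gamma_j$, so that the two predictions differ by at most $1$ for every sample.

Thus, for large $j$, with probability at least $p_0/2$,
\[
\cE(\hat F_{n_j,\lambda_{n_j}})\ge\frac{p_0N_j}{2n_j}\Big(\frac{c_1}{2s_j}\Big)^2\ge\frac{p_0c_1^2}{8s_j}.
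\]
The right side tends to infinity, so the estimate is not consistent for this distribution.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{Toracle}.} Inequalities (\ref{Eplain}) and (\ref{Eprojected}) hold for all $n\ge1$ and $\lambda>0$.
\begin{proof}
Take $m=n+1$ and $\gamma=n\lambda$, so that $\hat F_{n,\lambda}=F^{\{m\}}$. For any $y\in\HX^m$,
\begin{equation}\label{Evariational}
\|Qy\|^2\le\langle y,Qy\rangle=\min_{G\in\cG}\Big\{\sum_{i\le m}\|y_i-G(Z_i)\|^2+\gamma\|G\|_\cG^2\Big\}.
\end{equation}
Next, $\operatorname{tr}(I-Q)=\operatorname{tr}\hat C(\hat C+\gamma)^{-1}$, where $\hat C=\sum_{i\le m}\phi_i\otimes\phi_i$. Evaluate this trace in an eigenbasis of $\E\hat C$. Jensen's inequality for the concave function $t/(t+\gamma)$, applied first to the spectral measures and then to the expectation, gives
\begin{equation}\label{Eleverage}
\E(1-Q_{mm})=\frac1m\E\operatorname{tr}(I-Q)\le\sum_i\frac{\mu_i}{m\mu_i+\gamma}\le\frac{\cN(\lambda)}n.
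\end{equation}

Put $y_i=F_*(Z_i)$ and $\xi_i=h_i-y_i$. By (\ref{Epair}),
\[
F_*(Z_m)-\hat F_{n,\lambda}(Z_m)=a_m-\xi_m=\frac1{Q_{mm}}\Big((Qy)_m+\sum_{l\ne m}Q_{ml}\xi_l\Big).
\]
Given $Z_1,\dots,Z_m$, the $\xi_l$ are independent and centred, with variance at most $1$. By exchangeability,
\[
\E\,\cE(\hat F_{n,\lambda})\le\Big(1+\frac1\gamma\Big)^2\Big(\frac1m\E\|Qy\|^2+\E q_m\Big).
\]
By (\ref{Evariational}), $\frac1m\E\|Qy\|^2\le\cA(\lambda)$. Also $q_m\le Q_{mm}-Q_{mm}^2\le1-Q_{mm}$, so (\ref{Eleverage}) gives (\ref{Eplain}).

For the projected estimate, put $s=\|h_m-\Pi\hat F_{n,\lambda}(Z_m)\|$. Since $\Pi$ is $1$-Lipschitz and fixes $h_m$, we have $s\le\min(\|a_m\|,2)$. Hence
\[
s^2=Q_{mm}^2s^2+(1-Q_{mm}^2)s^2\le\rho_m+8(1-Q_{mm}).
\]
Exchangeability and (\ref{Evariational}) with $y=h$ give $\E\rho_m\le\tilde\cE(F_*)+\cA(\lambda)$. Since $\E s^2=\tilde\cE(F_*)+\E\,\cE(\Pi\hat F_{n,\lambda})$, inequality (\ref{Eprojected}) follows from (\ref{Eleverage}).
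\end{proof}

\medskip\noindent\textbf{Theorem \ref{Tlower}.} Over $\mathcal P$, every estimate has worst-case expected loss at least $cn^{-\beta/(\beta+p)}$, and every kernel expansion over the sample has worst-case expected loss at least $cn^{-\beta}$.
\begin{proof}
Take $x_0,x_1,y_0,y_1$ as in the proof of Theorem \ref{Tnecessary}, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. We always have $\cA(t)\le1$ and $\cN(t)\le1/t$, so (\ref{Eclass}) only needs to be checked for $t<1$.

(i) Put $\tau=n^{-1/(\beta+p)}\le1/n$ and $d=\lfloor\tau^{-p}\rfloor$, so that $\tau^\beta/2\le d/n\le\tau^\beta$. Give mass $1/n$ to each point $\sqrt{n\tau}\,e_i$, $1\le i\le d$, and assign to each a fixed label $X\in\{x_0,x_1\}$. Put the remaining mass on $(x_0,e_0)$.

For $t<1$ we have $\cN(t)\le1+d\tau/(\tau+t)\le2t^{-p}$. Using either $G=\langle e_0,\cdot\rangle y_0$ or the exact interpolant, we also have
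\[
\cA(t)\le t+\min(\tau^\beta,t\tau^{\beta-1})\le2t^\beta.
\]
So all $2^d$ of these distributions belong to $\mathcal P$.

Now draw the labels independently and uniformly. Each of the $d$ points is unobserved with probability $(1-1/n)^n\ge1/4$, and on that event its label is independent of the data. The average loss of any estimate is therefore at least $\frac d{16n}\|y_0-y_1\|^2$.

(ii) Put $s=n^{(\beta-1)/2}/2$, and take $n$ so large that $s\le1/8$. Let $X=x_0$ always, so that $F_*=y_0$. Give mass $n^{-\beta}/2$ to $z_1=s(e_1+e_2)$, mass $1/(2n)$ to $z_2=e_1$, and the remaining mass to $e_0$.

Then $\cN(t)\le3$. For $1/n\le t<1$, the function $\langle e_0+e_1,\cdot\rangle y_0$ shows that $\cA(t)\le n^{-\beta}/2+2t\le3t^\beta$. For $t<1/n$, the interpolant $\langle e_0+e_1+(s^{-1}-1)e_2,\cdot\rangle y_0$ shows that $\cA(t)\le6tn^{1-\beta}\le6t^\beta$. So this distribution belongs to $\mathcal P$.

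With probability at least $1/2$, the point $z_2$ is unobserved. Every kernel expansion over the sample then satisfies $\hat F(z_2)=\hat F(z_1)/(2s)$. If $\|\hat F(z_1)\|\le\|y_0\|/2$, the point $z_1$ contributes at least $n^{-\beta}\|y_0\|^2/8$ to the loss. Otherwise $\|\hat F(z_2)-y_0\|\ge\|y_0\|/(8s)$, and the point $z_2$ contributes at least $n^{-\beta}\|y_0\|^2/32$. Hence $\E\,\cE(\hat F)\ge n^{-\beta}\|y_0\|^2/64$.
\end{proof}

\end{document}
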